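\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Error analysis for certified global minima of semilinear control problems: optimal first order on periodic meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small {\bf Abstract:} We study the variational discretization, with linear elements, of a semilinear elliptic control problem with pointwise control and state constraints on a convex polygon. Ahmad Ali, Deckelnick and Hinze obtained the order $h^{1-\varepsilon}$ on quasi-uniform meshes that resolve the constraint set, assuming that their criterion for global optimality holds strictly and uniformly in $h$. Under the same hypotheses we prove the bound $C\Lambda_h^{1/2}h$. The computable number $\Lambda_h\le C|\ln h|$ measures the maximum norm error of the Ritz projection for three cut-off quadratic polynomials. We also show that the error is $O(h)$, with no logarithm and no condition on the active sets, if the meshes are locally invariant under one translation of length $O(h)$. The same holds for uniform refinements of an arbitrary coarse mesh, provided that the control bounds are inactive near those coarse vertices at which a state constraint is active. The order $h$ is optimal for the control in $L^2$ and for the state in $H^1$.}

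\section{Introduction}
This paper is about the rate at which finite element approximations converge to the global solution of
\[
(\mathbb P)\qquad \min_{u\in U_{ad}} J(u):=\frac12\|y-y_0\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 ,
\]
where the state solves
\begin{equation}\label{state}
-\Delta y+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
and the constraints are
\[
u_a\le u\le u_b\ \text{ a.e. in }\Omega,\qquad y_a\le y\le y_b\ \text{ in }K\subset\Omega .
\]
The domain $\Omega$ is a convex polygon, and the remaining hypotheses are listed in Section~\ref{sec:ass}. Ahmad Ali, Deckelnick and Hinze \cite{ADH16} found an explicit bound on the adjoint state which certifies that a stationary point is a global minimum. If the discrete adjoint states satisfy this bound strictly and uniformly, on quasi-uniform meshes that resolve $K$, then by \cite[Theorem~3.1]{ADH18}
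\begin{equation}\label{old}
\mathrm{err}_h:=\|\bar u_h-\bar u\|_{L^2(\Omega)}+\|\bar y_h-\bar y\|_{H^1(\Omega)}+\|\bar y_h-\bar y\|_{L^\infty(\Omega)}
\le c_s|\ln h|^{\frac12}h^{\frac32-\frac1s}
\end{equation}
for $1<s<2$. The computations in \cite{ADH18} show the full order $h$.

We sharpen \eqref{old} in two ways. Theorem~\ref{thm:1} needs no further hypothesis and gives $\mathrm{err}_h\le C\Lambda_h^{1/2}h$, where $\Lambda_h$ is obtained by solving three Poisson problems with smooth solutions. Thus the low regularity of the optimal control costs nothing: a logarithm can only occur on meshes that already produce one for smooth solutions of the Poisson equation. Theorem~\ref{thm:2} gives $\mathrm{err}_h\le Ch$ on meshes that are locally periodic in at least one direction. It admits finitely many exceptional points, such as the vertices of a uniformly refined coarse mesh, as long as the control bounds are inactive near those of them at which a state constraint is active.

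In \S~\ref{sec:setting} we describe the problem and its discretization and quote what we need from \cite{ADH16}. The two theorems are stated and proved in \S~\ref{sec:error}. In \S~\ref{sec:examples} we show that the order $h$ cannot be improved and return to the test problem of \cite{ADH18}.

We close the introduction with a survey of related work. Optimality conditions for state constrained semilinear problems are derived in \cite{Casas93}. For linear state equations and linear elements in the plane, the order $h^{1-\varepsilon}$ is proved in \cite{DH07} and \cite{Meyer08}. Casas, Mateos and Vexler \cite{CMV14} improved it to $h|\ln h|$. For a linear equation with a smooth state bound and no control bounds, the estimate of Brenner, Gedicke and Sung \cite{BGS20} gives $h|\ln h|^{1/2}$ on convex polygons; see \cite{LTZ23} for discontinuous elements. Bounds without a logarithm are known when the linear problem is discretized with plate elements, see the survey \cite{Brenner20}. An optimal order estimate for a linear-quadratic problem is also announced in the preprint \cite{V10}, whose argument we have not checked and do not use. For semilinear equations, Neitzel, Pfefferer and R\"osch \cite{NPR15} prove the order $h^{1-\varepsilon}$ near local solutions with quadratic growth.

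Our proofs build on several known ideas. Lemma~\ref{lem:basic} is a variant of the main computation in \cite{ADH18}. Lemma~\ref{lem:reg} extends the potential theoretic treatment of the plate obstacle problem by Frehse \cite{Frehse73} and by Caffarelli and Friedman \cite{CF79}; compare also \cite{CMV14}. For the Poisson equation, the logarithm in the maximum norm error of linear elements cannot be removed in general \cite{Haverkamp84}. It is absent for smooth solutions on uniform meshes \cite{BNS75}, and on piecewise uniform meshes it is tied to the coarse vertices \cite{BLR86}. Our contribution is to carry such behaviour over to the nonsmooth optimal state, and to show that isolated logarithmic peaks do no harm where the control bounds are inactive.

\section{Problem Setting and discretization}\label{sec:setting}

\subsection{Assumptions}\label{sec:ass}
\begin{itemize}
\item The domain $\Omega\subset\mathbb R^2$ is a bounded convex polygon, $y_0\in L^2(\Omega)$ and $\alpha>0$.
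\item The control bounds $u_a\in[-\infty,\infty)$ and $u_b\in(-\infty,\infty]$ satisfy $u_a\le u_b$.
\item $K=K_1\cup\dots\cup K_m$ with compact sets $K_i\subset\Omega$.
\item The functions $y_a,y_b\in C_0(\Omega)$ satisfy $y_a<y_b$ on $K$. On each $K_i$ they agree with functions $y_a^i,y_b^i\in W^{2,\infty}(\Omega)$.
\item $\phi\in C^2(\mathbb R)$ is nondecreasing, and $|\phi''|\le M(\phi')^{1/r}$ for some $r>1$, $M>0$.
\end{itemize}
The setting of \cite{ADH18} is the case $m=1$. Allowing $m>1$ admits state bounds with kinks.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $a(v,w):=(\nabla v,\nabla w)$ and $\langle\mu,v\rangle:=\int v\,d\mu$. The total variation of a measure is $\|\mu\|_{\mathcal M}$, and $B_t(x)$ is the open disc with centre $x$ and radius $t$. Constants $c,C>0$ never depend on the mesh size.

\subsection{The State Equation}
Let $S:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)$ be the inverse of $-\Delta$. It extends to finite measures through $(S\mu,f)=\langle\mu,Sf\rangle$, and the extension is bounded into $W^{1,s}_0(\Omega)$ for every $s<2$. For $u\in L^2(\Omega)$ we denote by $\mathcal G(u)\in H^2(\Omega)\cap H_0^1(\Omega)$ the unique solution of \eqref{state}, see \cite[Theorem~2.1]{ADH18}.

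\subsection{The Optimal Control Problem $(\mathbb P)$}
Let $\Pi$ be the projection of $\mathbb R$ onto $[u_a,u_b]$ and $U_{ad}:=\{u\in L^2(\Omega):u_a\le u\le u_b\text{ a.e.}\}$. The first order system of $(\mathbb P)$ is
\begin{equation}\label{kkt}
\begin{gathered}
\bar y=\mathcal G(\bar u),\qquad y_a\le\bar y\le y_b\text{ on }K,\qquad \bar u=\Pi(-\bar p/\alpha),\\
\bar p=S\big(\bar y-y_0-\phi'(\bar y)\bar p+\bar\mu\big),\qquad \bar\mu=\bar\mu^b-\bar\mu^a .
\end{gathered}
\end{equation}
Here $\bar\mu^a$ and $\bar\mu^b$ are finite nonnegative measures supported in $\{x\in K:\bar y=y_a\}$ and $\{x\in K:\bar y=y_b\}$, respectively. These two compact sets are disjoint. Their union is the \emph{active set} $\mathcal A$.

Put $q:=\frac{3r-2}{r-1}$ and $\rho:=\frac1q+\frac1r$, and let $C_q$ be a constant such that $\|f\|_{L^q}\le C_q\|f\|_{L^2}^{2/q}\|\nabla f\|_{L^2}^{1-2/q}$ on $H^1(\mathbb R^2)$. The threshold for global optimality from \cite{ADH16} is
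\[
\eta:=\alpha^{\frac\rho2}C_q^{\frac{2-2r}r}M^{-1}\Big(\frac{r-1}{2r-1}\Big)^{\frac{1-r}r}q^{\frac1q}r^{\frac1r}\rho^{\frac\rho2}(2-\rho)^{\frac\rho2-1}.
\]

\subsection{Variational Discretization}
Let $(\mathcal T_h)$ be a quasi-uniform sequence of conforming triangulations of $\Omega$, where $h\to0$ is the largest diameter of a triangle. As in \cite{ADH18}, the meshes have to resolve the constraint set.

\begin{assumption}\label{ass:K}
For every $h$, each $K_i$ is a union of closed triangles of $\mathcal T_h$.
\end{assumption}

This assumption is in force from now on. Let $X_h$ be the space of continuous piecewise linear functions, $X_{h0}:=X_h\cap H_0^1(\Omega)$, and $I_h$ the nodal interpolation. For a function or measure $\mu$ and for $v\in H^1_0(\Omega)$ define $S_h\mu,\,R_hv\in X_{h0}$ by
\[
a(S_h\mu,w_h)=\langle\mu,w_h\rangle,\qquad a(v-R_hv,w_h)=0\qquad\forall\,w_h\in X_{h0}.
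\]
The discrete state $y_h=\mathcal G_h(u)$ is the solution of $y_h=S_h(u-\phi(y_h))$. The variational discretization $(\mathbb P_h)$, see \cite{Hinze05}, arises from $(\mathbb P)$ if one replaces $\mathcal G$ by $\mathcal G_h$ and imposes the state bounds on the set $\mathcal N_h$ of nodes in $K$. Its first order system is
\begin{equation}\label{kkth}
\begin{gathered}
\bar y_h=\mathcal G_h(\bar u_h),\qquad y_a\le\bar y_h\le y_b\text{ on }\mathcal N_h,\qquad \bar u_h=\Pi(-\bar p_h/\alpha),\\
\bar p_h=S_h\big(\bar y_h-y_0-\phi'(\bar y_h)\bar p_h+\bar\mu_h\big),\qquad \bar\mu_h=\bar\mu_h^b-\bar\mu_h^a ,
\end{gathered}
\end{equation}
where $\bar\mu_h^a,\bar\mu_h^b\ge0$ are supported in the points of $\mathcal N_h$ with $\bar y_h=y_a$ and $\bar y_h=y_b$, respectively.

We use two results of \cite{ADH16}. The first is inequality (3.11) of that paper. Its derivation involves only the assumptions on $\phi$ and the two state equations, so it holds in the following form.

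\begin{lemma}\label{lem:rem}
Let $p\in L^q(\Omega)$, $u_1,u_2\in L^2(\Omega)$ and $y_i=\mathcal G_h(u_i)$. Then
$\mathcal R(p;y_1,y_2):=\big(p,\phi(y_2)-\phi(y_1)-\phi'(y_1)(y_2-y_1)\big)$ satisfies
\[
|\mathcal R(p;y_1,y_2)|\le\frac{\|p\|_{L^q(\Omega)}}{2\eta}\big(\|y_1-y_2\|^2+\alpha\|u_1-u_2\|^2\big).
\]
\end{lemma}

The second combines Theorem~3.1, Lemma~4.1 and Theorem~4.2 of \cite{ADH16} with the proof of the latter. It requires only continuous state bounds.

\begin{theorem}\label{thm:conv}
Let $(\bar u_h,\bar y_h,\bar p_h,\bar\mu_h)$ be solutions of \eqref{kkth} such that
\begin{equation}\label{H}
\|\bar p_h\|_{L^q(\Omega)}\le\kappa\eta\quad\text{for all }h,\text{ with a fixed }\kappa\in(0,1).
\end{equation}
Then $\bar u_h$ is the unique global minimum of $(\mathbb P_h)$. Problem $(\mathbb P)$ has a unique global minimum $\bar u$, which is part of a solution of \eqref{kkt} with $\|\bar p\|_{L^q(\Omega)}\le\kappa\eta$. Moreover $\bar u_h\to\bar u$ in $L^2(\Omega)$, $\bar y_h\to\bar y$ uniformly, and $\|\bar\mu_h\|_{\mathcal M}\le C$ for small $h$.
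\end{theorem}

\section{Error Analysis}\label{sec:error}
In this section we consider the discrete and continuous solutions of Theorem~\ref{thm:conv}. Fix an open set $\Omega_0$ with $K\subset\Omega_0\Subset\Omega$ and a function $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $\Omega_0$. For open $U\subset\Omega_0$ let
\[
\Lambda_h(U):=1+h^{-2}\max_{Q\in\{x_1^2,\,x_1x_2,\,x_2^2\}}\|\zeta Q-R_h(\zeta Q)\|_{L^\infty(U)} .
\]
Recall that $\mathrm{err}_h$ was defined in \eqref{old}.

\begin{theorem}\label{thm:1}
Let Assumption~\ref{ass:K} and \eqref{H} hold, and let $U\subset\Omega_0$ be an open set that contains $\mathcal A$, for instance $U=\Omega_0$. Then, for all sufficiently small $h$,
\[
\mathrm{err}_h\le C\,\Lambda_h(U)^{1/2}\,h .
\]
\end{theorem}

The second theorem has a geometric hypothesis on the meshes. We call $\mathcal T_h$ \emph{$\tau$-invariant} in a disc $B$ if $T+j\tau\in\mathcal T_h$ whenever $T\in\mathcal T_h$, $j\in\mathbb Z$, and both $T$ and $T+j\tau$ lie in $B$.

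\begin{assumption}\label{ass:T}
There are a finite, possibly empty, set $V\subset\bar\Omega$ and a constant $c_1\ge1$ with the following property. For all $h$ and $x\in\Omega_0$ there is a vector $\tau$ with $0<|\tau|\le c_1h$ such that $\mathcal T_h$ is $\tau$-invariant in $B_{R(x)}(x)$, where
\[
R(x):=c_1^{-1}\dist(x,V\cup\partial\Omega_0).
\]
\end{assumption}

We say that the control bounds are \emph{inactive} in a disc $B$ if $u_a+\theta\le\bar u\le u_b-\theta$ a.e.\ in $B$ for some $\theta>0$.

\begin{theorem}\label{thm:2}
Let Assumptions~\ref{ass:K}, \ref{ass:T} and \eqref{H} hold. Suppose that the control bounds are inactive in some disc around each point of $V\cap\mathcal A$; this is no restriction if $V=\emptyset$ or $U_{ad}=L^2(\Omega)$. Then, for all sufficiently small $h$,
\[
\|\bar u_h-\bar u\|_{L^2(\Omega)}+\|\bar y_h-\bar y\|_{H^1(\Omega)}+\|\bar y_h-\bar y\|_{L^\infty(\Omega)}\le Ch .
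\]
\end{theorem}

\begin{remark}
One always has $\Lambda_h(U)\le C|\ln h|$, see \cite{RS82}. Hence Theorem~\ref{thm:1} improves \eqref{old} on every quasi-uniform sequence. It gives the order $h$ whenever linear elements approximate smooth solutions of the Poisson equation to second order in the maximum norm near $\mathcal A$.
\end{remark}

\begin{remark}
Assumption~\ref{ass:T} holds with $V=\emptyset$ if, in $\Omega_0$, the meshes are scaled copies of a periodic pattern. Examples are the three-directional, criss-cross, union jack and chevron patterns. It also holds with $V=\emptyset$ for tensor product grids, cut by parallel diagonals, that are equidistant in only one coordinate.

Next, let $\mathcal T_h$ arise from an arbitrary coarse triangulation by dividing every triangle into $n^2$ congruent ones along lines parallel to its sides. Then Assumption~\ref{ass:T} holds with $V$ the set of coarse vertices. Indeed, for large $c_1$ the disc $B_{R(x)}(x)$ meets at most one coarse edge, and $\tau$ can be taken as a fine edge parallel to it. For uniform newest vertex bisection, with all edges halved in each step, twice this vector will do.
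\end{remark}

The proofs need three kinds of preparation: a regularity result for $\bar y$, pointwise bounds for $\bar y-R_h\bar y$, and two consequences of the optimality systems. We begin with the regularity.

\begin{lemma}\label{lem:reg}
We have $\bar y\in C^1(\bar\Omega)\cap W^{3,1}(\Omega_0)$, and there is a finite set $\mathcal S\subset\mathcal A$ with the following properties.
\begin{itemize}
\item[(a)] For every $\delta>0$ the functions
\[
|D^2\bar y|\qquad\text{and}\qquad x\mapsto\int_{\Omega_0}\frac{|D^3\bar y(z)|}{|z-x|}\,dz
\]
are bounded on $\{x\in\Omega_0:\dist(x,\mathcal S)\ge\delta\}$.
\item[(b)] Every $x_0\in\mathcal S$ is the centre of a disc $B$ in which the control bounds are inactive and
\begin{equation}\label{growth}
\min\{\bar y-y_a,\,y_b-\bar y\}(x)\ge c|x-x_0|\qquad\forall\,x\in K\cap B .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Since $\bar u\in L^q(\Omega)$ with $q>2$ and $\Omega$ is a convex polygon, $\bar y\in W^{2,s}(\Omega)\subset C^1(\bar\Omega)$ for some $s>2$, see \cite{Grisvard}. Let $\mathcal S$ be the set of points of $\Omega$ that have no neighbourhood in which $\bar u$ is essentially bounded. As $\bar p$ is continuous outside $\supp\bar\mu$, this is a compact subset of $\supp\bar\mu$. We write
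\[
N(x):=-\frac1{2\pi}\ln|x|,\qquad F(x):=\frac1{8\pi}|x|^2(\ln|x|-1).
\]
Then $-\Delta F=N$, the matrix $D^2F+\frac12N\,\mathrm{Id}$ is bounded, and $|D^3F(x)|\le C/|x|$.

\emph{Step 1: the Laplacian of $\bar u$.} The function $w:=-\bar p/\alpha$ satisfies $-\Delta w=\alpha^{-1}(\bar\mu^a-\bar\mu^b)+f$ with $f\in L^2(\Omega)$. Extend $f$ by zero. Then $w_0:=N*|f|$ is continuous and superharmonic. In a disc that does not meet $\supp\bar\mu^b$, the function $w+w_0$ is superharmonic, and hence so is
\[
s_k:=\min\{w+w_0,\,k+w_0\},\qquad k\in(-\infty,\infty].
\]
For finite $k$ it is locally bounded. We have $\bar u=s_{u_b}-(s_{u_a}-u_a)$, where the bracket is to be read as $w_0$ if $u_a=-\infty$. So $\bar u$ is a difference of two superharmonic functions. The second is locally bounded, and therefore the first is locally bounded outside $\mathcal S$. In a disc that does not meet $\supp\bar\mu^a$ the same argument applies to $-w$ and $-\bar u$.

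Fix an open set $\Omega_1$ with $\Omega_0\Subset\Omega_1\Subset\Omega$. By the Riesz decomposition theorem \cite[Section~3.7]{Ransford}, the restriction $\sigma$ of $-\Delta\bar u$ to $\Omega_1$ is a finite measure, and
\begin{equation}\label{pot}
x\mapsto\int\big|\ln|x-\xi|\big|\,d|\sigma|(\xi)\quad\text{is locally bounded in }\Omega\setminus\mathcal S .
\end{equation}

\emph{Step 2: proof of (a).} The function $\bar u-N*\sigma$ is harmonic in $\Omega_1$ and $\phi(\bar y)\in C^1(\bar\Omega)$. Hence $y^*:=\bar y-F*\sigma$ lies in $W^{3,4}_{\rm loc}(\Omega_1)\subset C^2(\Omega_1)$. It follows that, a.e.\ in $\Omega_0$,
\begin{equation}\label{hess}
\big|D^2\bar y+\tfrac12\bar u\,\mathrm{Id}\big|\le C,\qquad
|D^3\bar y(z)|\le C\int\frac{d|\sigma|(\xi)}{|z-\xi|}+|D^3y^*(z)| .
\end{equation}
In particular $\bar y\in W^{3,1}(\Omega_0)$. Now (a) follows from \eqref{pot}, \eqref{hess}, H\"older's inequality for the term with $y^*$, and
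\[
\int_{\Omega_0}\frac{dz}{|z-\xi|\,|z-x|}\le C\big(1+\big|\ln|x-\xi|\big|\big).
\]

\emph{Step 3: proof of (b).} Let $x_0\in\mathcal S\cap\supp\bar\mu^a$; the other case is symmetric. The potential $P:=N*\bar\mu^a$ is lower semicontinuous and bounded below in $\Omega$, and $w-P/\alpha$ is bounded near $x_0$. Since $\bar u$ is unbounded there, $u_b=\infty$ and $\bar u-P/\alpha$ is bounded near $x_0$. Put $g_i:=\bar y-y_a^i$. By \eqref{hess} and lower semicontinuity there are a disc $B'$ around $x_0$ and a constant $C_*$ such that
\begin{equation}\label{concave}
x\in B',\ P(x)>C_*\quad\Longrightarrow\quad\text{every }g_i+\tfrac12|\cdot|^2\text{ is concave near }x .
\end{equation}
Each $K_i$ is a finite union of triangles. After shrinking $B'$, each $K_i\cap B'$ is therefore empty or a union of radii of $B'$.

Let $x\in B'\cap\supp\bar\mu^a$ with $x\ne x_0$. Then $x$ is the midpoint of a segment in some $K_i$, and $g_i\ge0=g_i(x)$ on this segment. So $g_i$ is not strictly concave near $x$, and \eqref{concave} gives $P(x)\le C_*$.

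Suppose that $P(x_0)<\infty$. Then the restriction of $\bar\mu^a$ to a small closed disc around $x_0$ has a potential that is bounded above on its support. By the maximum principle for logarithmic potentials \cite[Theorem~3.1.4]{Ransford} this potential is bounded above everywhere. Hence $P$ and $\bar u$ are bounded near $x_0$, which contradicts $x_0\in\mathcal S$.

Thus $P(x_0)=\infty$, and $P(x)\to\infty$ as $x\to x_0$. This shows that the control bounds are inactive near $x_0$. Moreover all $g_i+\frac12|\cdot|^2$ are concave on a closed disc of radius $2\delta$ around $x_0$ inside $B'$. On a radius of this disc that lies in $K_i$, the function $g_i$ is nonnegative at both ends. At distance $t\le\delta$ from $x_0$ we get $g_i\ge\frac12t(2\delta-t)\ge\frac12\delta t$. Since $y_b(x_0)>\bar y(x_0)$, this proves \eqref{growth}. In particular every point of the compact set $\mathcal S$ is isolated, so $\mathcal S$ is finite.
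\end{proof}

We turn to the Ritz projection and abbreviate $\mathcal Ev:=v-R_hv$. On a convex polygon with quasi-uniform meshes one has
\begin{align}
\|\mathcal Ev\|+h\|\nabla\mathcal Ev\|+h\|\mathcal Ev\|_{L^\infty(\Omega)}&\le Ch^2\|D^2v\|,&&v\in H^2(\Omega)\cap H^1_0(\Omega),\label{ritz}\\
\|\nabla\mathcal Ev\|_{L^\infty(\Omega)}&\le C\|\nabla(v-I_hv)\|_{L^\infty(\Omega)},&&v\in W^{1,\infty}(\Omega)\cap H^1_0(\Omega),\label{RS}\\
\|S\mu-S_h\mu\|&\le Ch\|\mu\|_{\mathcal M}.\label{meas}
\end{align}
The first line is standard, the second is the stability theorem of \cite{RS82}, and the third follows from the first by duality \cite{Casas85}.

A function $v$ is \emph{discrete harmonic} in a disc $B\subset\Omega$ if it agrees in $B$ with an element of $X_h$ and $a(v,w_h)=0$ for all $w_h\in X_{h0}$ supported in $B$. If $B=B_t(x)$ with $t\ge h$, then
\begin{equation}\label{SW}
\|v\|_{L^\infty(B_{t/2}(x))}+t\|\nabla v\|_{L^\infty(B_{t/2}(x))}\le Ct^{-1}\|v\|_{L^2(B_t(x))}.
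\end{equation}
These are the interior estimates of Schatz and Wahlbin \cite{SW77,SW95} with exact solution zero; for bounded $t/h$ they are inverse estimates. If $v\in H^2(\Omega)\cap H_0^1(\Omega)$ is affine in such a disc, then $\mathcal Ev$ is discrete harmonic there, and \eqref{ritz} yields
\begin{equation}\label{far}
\|\mathcal Ev\|_{L^\infty(B_{t/2}(x))}+t\|\nabla\mathcal Ev\|_{L^\infty(B_{t/2}(x))}\le Ch^2t^{-1}\|D^2v\| .
\end{equation}

Fix $\chi\in C_c^\infty(B_1(0))$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}(0)$, and let $\chi_{x,t}:=\chi((\cdot-x)/t)$. A \emph{quadratic bump} of radius $t$ at $x$ is a function $b=\chi_{x,t}P$, where $P$ is a polynomial of degree at most two with $|P|\le t^2$ in $B_t(x)\subset\Omega$. Since $|D^2b|\le C$, the estimates \eqref{ritz} and \eqref{RS} give
\begin{equation}\label{bump}
\|\mathcal Eb\|\le Ch^2t,\qquad\|\mathcal Eb\|_{L^\infty(\Omega)}\le Cht,\qquad\|\nabla\mathcal Eb\|_{L^\infty(\Omega)}\le Ch .
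\end{equation}
For $B_R(x)\subset\Omega$ we define
\[
\lambda_h(x,R):=1+h^{-2}\sup\big\{|\mathcal Eb(x)|:\ b\text{ is a quadratic bump of radius }t\le R\text{ at }x\big\}.
\]
The next lemma shows that these bumps control the error for every function with the regularity found in Lemma~\ref{lem:reg}.

\begin{lemma}\label{lem:point}
Let $B_R(x)\subset\Omega$ and $v\in H^2(\Omega)\cap H_0^1(\Omega)\cap W^{3,1}(B_R(x))$. Then, with $C$ independent of $x$, $R$ and $v$,
\[
|\mathcal Ev(x)|\le Ch^2\lambda_h(x,R)\Big(R^{-1}\|D^2v\|+\int_{B_R(x)}\frac{|D^3v(z)|}{|z-x|}\,dz\Big).
\]
\end{lemma}

\begin{proof}
For $R<4h$ this follows from \eqref{ritz}. Otherwise let $t_k:=2^{-k}R$ and choose $n\ge0$ with $4h\le t_n<8h$. For $0\le k\le n$ put $B_k:=B_{t_k}(x)$ and $\chi_k:=\chi_{x,t_k}$, and let $\chi_{n+1}:=0$. Set
\[
\omega_{-1}:=R^{-1}\|D^2v\|,\qquad\omega_k:=t_k^{-1}\int_{B_k}|D^3v|\,dz .
\]
Summing a geometric series gives $\sum_{k\ge0}\omega_k\le2\int_{B_0}|D^3v(z)|\,|z-x|^{-1}dz$.

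Let $P_k$ be the polynomial of degree at most two for which all derivatives of $v-P_k$ of order at most two have mean zero on $B_k$. The Sobolev--Poincar\'e inequality for $W^{1,1}\hookrightarrow L^2$ and Poincar\'e's inequality give
\begin{equation}\label{poinc}
\|D^j(v-P_k)\|_{L^2(B_k)}\le Ct_k^{3-j}\omega_k,\qquad j=0,1,2 .
\end{equation}
Likewise there is an affine $P_{-1}$ with $\|D^j(v-P_{-1})\|_{L^2(B_0)}\le CR^{3-j}\omega_{-1}$ for $j\le2$. Summation by parts shows that
\[
v=\big[v-\chi_0(v-P_{-1})\big]+\sum_{k=0}^n(\chi_k-\chi_{k+1})(v-P_k)+\sum_{k=0}^n\chi_k(P_k-P_{k-1}).
\]
We estimate the contribution of each term to $\mathcal Ev(x)$.

The first term is affine in $B_{R/2}(x)$, and its Hessian has $L^2$ norm at most $CR\omega_{-1}$. By \eqref{far} it contributes at most $Ch^2\omega_{-1}$.

By \eqref{poinc}, the Hessian of the $k$-th term of the first sum has $L^2$ norm at most $Ct_k\omega_k$. For $k<n$ this term vanishes in $B_{t_k/4}(x)$, so by \eqref{far} it contributes at most $Ch^2\omega_k$. For $k=n$ the same bound follows from \eqref{ritz}, since $t_n<8h$.

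Finally, equivalence of norms on polynomials gives
\[
\|P_k-P_{k-1}\|_{L^\infty(B_k)}\le Ct_k^{-1}\|P_k-P_{k-1}\|_{L^2(B_k)}\le Ct_k^2(\omega_k+\omega_{k-1}).
\]
So the $k$-th term of the second sum is a multiple of a quadratic bump and contributes at most $Ch^2\lambda_h(x,R)(\omega_k+\omega_{k-1})$. Adding the contributions proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lambda}
Let $B_R(x)\subset\Omega_0$.
\begin{itemize}
\item[(a)] $\lambda_h(x,R)\le C\Lambda_h(B_R(x))$.
\item[(b)] If $\mathcal T_h$ is $\tau$-invariant in $B_R(x)$ with $0<|\tau|\le c_1h$, $c_1\ge1$, then $\lambda_h(x,R)\le C$.
\end{itemize}
The constants are independent of $x$ and $R$. In (b) the constant depends on $c_1$.
\end{lemma}

\begin{proof}
Let $b=\chi_{x,t}P$ be a quadratic bump with $t\le R$, and put $e:=\mathcal Eb$.

(a) By \eqref{bump} we may assume $t\ge2h$. Let $Q$ be the homogeneous quadratic polynomial with $D^2Q=D^2P$, and $e':=\mathcal E(\zeta Q)$. The coefficients of $Q$ are bounded, so $|e'|\le Ch^2\Lambda_h(B_R(x))$ in $B_R(x)$. As $b-\zeta Q$ is affine in $B_{t/2}(x)$, the difference $e-e'$ is discrete harmonic there. By \eqref{SW} and \eqref{bump},
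\[
|e(x)|\le|e'(x)|+Ct^{-1}\big(\|e\|+\|e'\|_{L^2(B_t(x))}\big)\le Ch^2\Lambda_h(B_R(x)).
\]

(b) By \eqref{bump} we may assume $t\ge16c_1h$. Choose coordinates in which $x=0$ and $\tau$ is parallel to the $z_1$-axis. We show that $e$ is almost constant on the thin strip
\[
Z:=\{z:\ |z_1|<t/4,\ |z_2|<h\}
\]
and that a weighted mean of $e$ over $Z$ is small.

Let $j\in\mathbb Z$ with $|j\tau|\le t/4$. The triangles that meet $B_{t/8}(0)$, and their translates by $j\tau$, lie in $B_{t/2}(0)$, where $b=P$. The translates belong to $\mathcal T_h$, and $P(\cdot+j\tau)-P$ is affine. Hence $e(\cdot+j\tau)-e$ is discrete harmonic in $B_{t/8}(0)$, and \eqref{SW} and \eqref{bump} give $|e(j\tau)-e(0)|\le Ct^{-1}\|e\|\le Ch^2$. Every point of $Z$ is within distance $(c_1+1)h$ of such a point $j\tau$. Since $|\nabla e|\le Ch$,
\begin{equation}\label{strip}
|e-e(0)|\le Ch^2\quad\text{in }Z .
\end{equation}

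Let $g(0)=g'(0)=0$ and $g''=h^{-1}\mathbf 1_{(-h,h)}$, so that $|g'|\le1$. Put $\psi:=\chi_{0,t/4}$ and $\Psi(z):=\psi(z)g(z_2)$. This function is supported in $B_{t/4}(0)$ and satisfies
\[
|\Delta\Psi-h^{-1}\psi\mathbf 1_Z|\le Ct^{-1},\qquad|D^2\Psi|\le h^{-1}\mathbf 1_Z+Ct^{-1}.
\]
The triangles that meet $Z$ have total area at most $Cht$. Therefore
\[
\|\nabla(\Psi-I_h\Psi)\|_{L^1(\Omega)}\le Ch\sum_{T\in\mathcal T_h}|T|\,\|D^2\Psi\|_{L^\infty(T)}\le Cht .
\]
Galerkin orthogonality and \eqref{bump} give $|(e,\Delta\Psi)|=|a(e,\Psi-I_h\Psi)|\le Ch^2t$, and so
\[
\Big|h^{-1}\int_Z\psi e\,dz\Big|\le Ch^2t+C\|e\|\le Ch^2t .
\]
Since $ct\le h^{-1}\int_Z\psi\,dz\le t$, we conclude from \eqref{strip} that $|e(0)|\le Ch^2$.
\end{proof}

Near a point of $V$ the error $\mathcal E\bar y$ may have a logarithmic peak. Up to $O(h^2)$, however, this peak is a function of size $h$ in $H^2$.

\begin{lemma}\label{lem:vertex}
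Let Assumption~\ref{ass:T} hold and let $x_0\in V\setminus\mathcal S$. Suppose that $B_{2\delta}(x_0)\subset\Omega_0$ contains no other point of $V\cup\mathcal S$. Then for small $h$ there is $\Phi_h\in C_c^\infty(B_\delta(x_0))$ such that $\|\Phi_h\|_{H^2(\Omega)}\le Ch$,
\[
|\mathcal E\bar y-\Phi_h|\le Ch^2\ \text{ in }B_{\delta/4}(x_0),\qquad|\Phi_h|\le Ch^2\ \text{ outside }B_{\delta/4}(x_0).
\]
\end{lemma}

\begin{proof}
Let $t_k:=2^{-k}\delta$ and $4h\le t_n<8h$. Put $\chi_k:=\chi_{x_0,t_k}$ for $0\le k\le n$ and $\chi_{n+1}:=0$. With the affine Taylor polynomial $A$ of $\bar y$ at $x_0$ define
\[
v_k:=(\chi_k-\chi_{k+1})(\bar y-A),\qquad 0\le k\le n .
\]
By Lemma~\ref{lem:reg}(a), $\|D^2v_k\|\le Ct_k$ and $|D^3v_k|\le C(|D^3\bar y|+t_k^{-1})$. For $k<n$ the function $v_k$ vanishes in $B_{t_k/4}(x_0)$, so \eqref{far} shows that $\beta_k:=\mathcal Ev_k(x_0)$ satisfies $|\beta_k|\le Ch^2$. We set
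\[
\Phi_h:=\sum_{k<n}\beta_k\chi_k .
\]
Then $\|\Phi_h\|_{H^2(\Omega)}\le Ch^2\sum_{k<n}t_k^{-1}\le Ch$. Outside $B_{\delta/4}(x_0)$ at most two terms are nonzero, which gives the last assertion.

Let $d:=|x-x_0|<\delta/4$. The function $\bar y-\sum_{k\le n}v_k$ is affine in $B_{\delta/2}(x_0)$ and independent of $h$. By \eqref{far} it contributes at most $Ch^2$ to $\mathcal E\bar y(x)$, and by \eqref{ritz} so does $v_n$. It remains to sum the numbers $\varepsilon_k:=|\mathcal Ev_k(x)-\beta_k\chi_k(x)|$ over $k<n$.
\begin{itemize}
\item If $t_k\ge8d$, then $\chi_k(x)=1$, and the gradient bound in \eqref{far} on $B_{t_k/4}(x_0)$ gives $\varepsilon_k\le Ch^2d/t_k$.
\item If $t_k\le d/2$, then $\chi_k(x)=0$ and $v_k$ vanishes in $B_{d/2}(x)$. So \eqref{far} gives $\varepsilon_k\le Ch^2t_k/d$.
\item For the at most four remaining indices we apply Lemmas~\ref{lem:point} and \ref{lem:lambda}(b) with $R=R(x)=d/c_1$, which is comparable to $t_k$. With Lemma~\ref{lem:reg}(a) we obtain $\varepsilon_k\le Ch^2$.
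\end{itemize}
Hence $\sum_k\varepsilon_k\le Ch^2$.
\end{proof}

We now bring in the optimality systems. Let
\[
E_h:=\|\bar u_h-\bar u\|,\qquad\nu_h:=\bar\mu_h-\bar\mu,\qquad
D_h:=\langle\bar\mu_h^b,y_b-\bar y\rangle+\langle\bar\mu_h^a,\bar y-y_a\rangle\ge0 .
\]

\begin{lemma}\label{lem:basic}
For small $h$ we have $\mathrm{err}_h\le C(E_h+h)$ and
\begin{equation}\label{basic}
\frac{1-\kappa}2\,\alpha E_h^2+D_h\le-\langle\nu_h,\mathcal E\bar y\rangle+Ch(E_h+h).
\end{equation}
\end{lemma}

\begin{proof}
Put $\tilde y_h:=R_h\bar y$ and $\tilde u:=\bar u+\phi(\tilde y_h)-\phi(\bar y)$. Then $\tilde y_h=\mathcal G_h(\tilde u)$, and $\|\tilde u-\bar u\|\le Ch^2$ by \eqref{ritz}. The function $z_h:=\bar y_h-\tilde y_h$ satisfies
\begin{equation}\label{zh}
z_h=S_h\big(\bar u_h-\tilde u-\phi(\bar y_h)+\phi(\tilde y_h)\big).
\end{equation}
Testing with $z_h$ and using the monotonicity of $\phi$ gives $\|z_h\|_{H^1(\Omega)}\le C(E_h+h^2)$. All states are uniformly bounded, and by \eqref{ritz} so are the operators $S_h:L^2(\Omega)\to L^\infty(\Omega)$. Hence $\|z_h\|_{L^\infty(\Omega)}$ obeys the same bound. With \eqref{ritz} this proves the first assertion.

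Let $\tilde p_h:=S_h(\bar y-y_0-\phi'(\bar y)\bar p+\bar\mu)$. By \eqref{meas}, $\|\tilde p_h-\bar p\|\le Ch$. If $\pi_h$ is the elementwise $L^2$ projection onto affine functions, an inverse estimate gives
\begin{equation}\label{Lq}
\|\tilde p_h-\pi_h\bar p\|_{L^q(\Omega)}\le Ch^{\frac2q-1}\|\tilde p_h-\bar p\|\le Ch^{\frac2q}.
\end{equation}
So $\tilde p_h\to\bar p$ in $L^q(\Omega)$, and $\|\tilde p_h\|_{L^q(\Omega)}\le\eta$ for small $h$. Moreover
\[
\xi_h:=\bar y-\tilde y_h+\phi'(\tilde y_h)\tilde p_h-\phi'(\bar y)\bar p
\]
satisfies $\|\xi_h\|\le Ch$. With $w_h:=\bar p_h-\tilde p_h$, the equations for $\bar p_h$ and $\tilde p_h$ yield
\[
a(w_h,z_h)=\|z_h\|^2-\big(\phi'(\bar y_h)\bar p_h-\phi'(\tilde y_h)\tilde p_h+\xi_h,z_h\big)+\langle\nu_h,z_h\rangle .
\]
We test \eqref{zh} with $w_h$ and insert this identity:
\[
(\bar u_h-\tilde u,w_h)=\|z_h\|^2-(\xi_h,z_h)+\langle\nu_h,z_h\rangle-\mathcal R(\bar p_h;\bar y_h,\tilde y_h)-\mathcal R(\tilde p_h;\tilde y_h,\bar y_h).
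\]
On the other hand, the projection formulas for the two controls imply
\[
\alpha E_h^2\le-(\bar p_h-\bar p,\bar u_h-\bar u)\le-(w_h,\bar u_h-\tilde u)+Ch(E_h+h).
\]
Combining the last two relations with Lemma~\ref{lem:rem}, we find
\[
\alpha E_h^2+\|z_h\|^2\le\frac{1+\kappa}2\big(\alpha E_h^2+\|z_h\|^2\big)-\langle\nu_h,z_h\rangle+Ch(E_h+h).
\]
Now $z_h=(\bar y_h-\bar y)+\mathcal E\bar y$, and $\langle\bar\mu_h,\bar y_h-\bar y\rangle=D_h$. By Assumption~\ref{ass:K} we have $I_hy_a\le\bar y_h\le I_hy_b$ on $K$, whence
\[
\langle\bar\mu,\bar y_h-\bar y\rangle\le\langle\bar\mu^b,I_hy_b-y_b\rangle+\langle\bar\mu^a,y_a-I_hy_a\rangle\le Ch^2 .
\]
Thus $-\langle\nu_h,z_h\rangle\le-\langle\nu_h,\mathcal E\bar y\rangle-D_h+Ch^2$, and \eqref{basic} follows.
\end{proof}

\begin{lemma}\label{lem:inactive}
If the control bounds are inactive in a disc $B\Subset\Omega$, then for small $h$
\[
|\langle\nu_h,v\rangle|\le C(E_h+h)\|v\|_{H^2(\Omega)}\qquad\forall\,v\in C_c^\infty(B).
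\]
\end{lemma}

\begin{proof}
Let $p^h:=S(\bar y_h-y_0-\phi'(\bar y_h)\bar p_h+\bar\mu_h)$, so that $\|p^h-\bar p_h\|\le Ch$ by \eqref{meas}. Then
\[
W:=p^h-\bar p=S(\nu_h-f_h),\qquad f_h:=\phi'(\bar y_h)\bar p_h-\phi'(\bar y)\bar p+\bar y-\bar y_h .
\]
In $B$ we have $|\Pi(-p^h/\alpha)-\bar u|\ge\min\{|W|/\alpha,\theta\}$. Since $\|\Pi(-p^h/\alpha)-\bar u_h\|\le Ch$, this gives
\begin{equation}\label{trunc}
\|\min\{|W|,1\}\|_{L^2(B)}\le C(E_h+h).
\end{equation}

We remove the truncation. The measures $\nu_h-f_h$ have bounded total variation. Thus $\|W\|\le C$, and $W$ differs from $N*(\nu_h-f_h)$ by a harmonic function whose gradient is bounded in $B$, uniformly in $h$. For measurable $A\subset B$ one has $\int_A|x-\xi|^{-1}dx\le2\sqrt{\pi|A|}$, and so
\[
\int_A|W|+|\nabla W|\,dx\le C|A|^{1/2}.
\]
For $A:=\{x\in B:|W|>1\}$, the embedding $W^{1,1}(B)\hookrightarrow L^2(B)$ and \eqref{trunc} now yield
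\[
\|(|W|-1)_+\|_{L^2(B)}\le C|A|^{1/2}\le C(E_h+h).
\]
Hence $\|W\|_{L^2(B)}\le C(E_h+h)$. By the first part of Lemma~\ref{lem:basic} the same bound holds for $\|f_h\|_{L^2(B)}$. The claim follows from $\langle\nu_h,v\rangle=(W,-\Delta v)+(f_h,v)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:1}:}
By Lemma~\ref{lem:basic} it suffices to bound $E_h$. Choose $\delta>0$ so small that the discs $B_{2\delta}(x_0)$, $x_0\in\mathcal S$, are disjoint, lie in $\Omega_0$ and have the properties in Lemma~\ref{lem:reg}(b). Put $\psi:=\sum_{x_0\in\mathcal S}\chi_{x_0,\delta}$.

We first remove the points of $\mathcal S$ from \eqref{basic}. Let $x_0\in\mathcal S$. By \eqref{growth}, the restriction of $\bar\mu$ to $B_\delta(x_0)$ is concentrated at $x_0$, and
\[
\int_{B_\delta(x_0)}|x-x_0|\,d|\nu_h|=\int_{B_\delta(x_0)}|x-x_0|\,d|\bar\mu_h|\le CD_h .
\]
Together with \eqref{ritz} and Lemma~\ref{lem:inactive} this gives
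\begin{align*}
|\langle\nu_h,\chi_{x_0,\delta}\,\mathcal E\bar y\rangle|
&\le|\mathcal E\bar y(x_0)|\,|\langle\nu_h,\chi_{x_0,\delta}\rangle|+C\|\nabla\mathcal E\bar y\|_{L^\infty(\Omega)}D_h\\
&\le Ch(E_h+h)+C\|\nabla\mathcal E\bar y\|_{L^\infty(\Omega)}D_h .
\end{align*}
As $\bar y\in C^1(\bar\Omega)$, estimate \eqref{RS} shows that $\|\nabla\mathcal E\bar y\|_{L^\infty(\Omega)}\to0$. For small $h$ the terms with $D_h$ can therefore be absorbed in \eqref{basic}, and Young's inequality leads to
\begin{equation}\label{reduced}
E_h^2\le C|\langle\nu_h,(1-\psi)\mathcal E\bar y\rangle|+Ch^2 .
\end{equation}

On $\supp\bar\mu_h$ we have $\min\{\bar y-y_a,y_b-\bar y\}\le\|\bar y-\bar y_h\|_{L^\infty(\Omega)}$, which tends to zero. Consequently any given neighbourhood of $\mathcal A$ contains $\supp\nu_h$ for small $h$. In particular there is a fixed $R>0$ with $B_R(x)\subset U$ for all $x\in\supp\nu_h$. If in addition $\psi(x)\ne1$, then $\dist(x,\mathcal S)\ge\delta/2$, and Lemmas~\ref{lem:point}, \ref{lem:lambda}(a) and \ref{lem:reg}(a) give
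\[
|\mathcal E\bar y(x)|\le C\Lambda_h(U)h^2 .
\]
Since $\|\nu_h\|_{\mathcal M}\le C$, we obtain $E_h^2\le C\Lambda_h(U)h^2$ from \eqref{reduced}.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:2}:}
Let $V':=(V\cap\mathcal A)\setminus\mathcal S$. We choose $\delta$ as in the previous proof and so small that the discs $B_{2\delta}(x_0)$, $x_0\in\mathcal S\cup V'$, are disjoint, lie in $\Omega_0$ and contain no point of $V$ other than possibly their centres. We also require that the control bounds are inactive in them. Inequality \eqref{reduced} remains valid.

Let $\Phi_h$ be the sum of the functions given by Lemma~\ref{lem:vertex} for the points of $V'$. Applying Lemma~\ref{lem:inactive} to each summand, we get
\begin{equation}\label{peak}
|\langle\nu_h,\Phi_h\rangle|\le Ch(E_h+h).
\end{equation}
We claim that
\begin{equation}\label{rest}
|(1-\psi)\mathcal E\bar y-\Phi_h|\le Ch^2\quad\text{on }\supp\nu_h .
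\end{equation}
Within distance $\delta/2$ of $\mathcal S$ the left-hand side vanishes. Within distance $\delta/4$ of $V'$ we have $\psi=0$, and Lemma~\ref{lem:vertex} applies. At all other points $x\in\supp\nu_h$ we know that $|\Phi_h(x)|\le Ch^2$. For small $h$ these points are close to $\mathcal A$, so they also keep a fixed distance from $(V\setminus\mathcal A)\cup\partial\Omega_0$. Hence $R(x)\ge c$, and Lemmas~\ref{lem:point}, \ref{lem:lambda}(b) and \ref{lem:reg}(a) give $|\mathcal E\bar y(x)|\le Ch^2$. This proves \eqref{rest}.

Inserting \eqref{peak} and \eqref{rest} into \eqref{reduced} gives $E_h^2\le Ch(E_h+h)$, that is, $E_h\le Ch$. The estimates for the state follow from Lemma~\ref{lem:basic}.\hfill$\Box$

\begin{remark}
We do not claim the order $h$ on arbitrary quasi-uniform meshes. Nor do we claim it under Assumption~\ref{ass:T} if the control bounds fail to be inactive near a point of $V\cap\mathcal A$. In these cases our result is the bound of Theorem~\ref{thm:1}.
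\end{remark}

\section{Examples}\label{sec:examples}
The order in Theorem~\ref{thm:2} is the best possible, both for the state in $H^1$ and for the control.

\begin{proposition}\label{prop:low}
In the situation of Theorem~\ref{thm:conv} the following holds for small $h$.
\begin{itemize}
\item[(a)] If $\bar y\ne0$, then $\|\bar y_h-\bar y\|_{H^1(\Omega)}\ge ch$.
\item[(b)] If $U_{ad}=L^2(\Omega)$ and $\supp\bar\mu$ has an isolated point, then $\|\bar u_h-\bar u\|\ge ch$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $H_h$ be the elementwise mean of $D^2\bar y$. As $\nabla\bar y_h$ is piecewise constant, scaling and Poincar\'e's inequality give
\[
\|\nabla(\bar y-\bar y_h)\|\ge ch\|H_h\|-Ch\|D^2\bar y-H_h\| .
\]
It remains to note that $H_h\to D^2\bar y\ne0$ in $L^2(\Omega)$.

(b) Near the isolated point $x_0$ we have $\bar u=\beta N(\cdot-x_0)+v$ with $\beta\ne0$ and $v\in H^2$. Let $T$ be a triangle whose closure contains $x_0$. By scaling and shape regularity, the distance in $L^2(T)$ from $N(\cdot-x_0)$ to the affine functions is at least $ch$. For $v$ this distance is at most $Ch^2$. Since $\bar u_h=-\bar p_h/\alpha$ is affine on $T$, the claim follows.
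\end{proof}

Case (b) does occur. Take $\Omega=(0,1)^2$ with uniform dyadic meshes, $K=[\frac14,\frac12]^2$, $x_0=(\frac12,\frac12)$, $\phi=0$, $\alpha=1$ and $U_{ad}=L^2(\Omega)$. Put $\bar u:=S\delta_{x_0}$ and $y_0:=\bar y:=S\bar u$, and let $L$ be a Lipschitz constant of $\bar y$. On $K$ let
\[
y_a(x):=\bar y(x_0)-L(1-x_1-x_2),\qquad y_b:=1+\max\bar y .
\]
Then \eqref{kkt} holds with $\bar p=-\bar u$ and $\bar\mu=-\delta_{x_0}$.

To verify \eqref{H}, choose $w\in C_c^\infty(\Omega)$ with $y_a<w<y_b$ on $K$. For small $h$ the discrete state $R_hw$ of the control $-\Delta w$ is strictly feasible, with a margin independent of $h$. So the convex problem $(\mathbb P_h)$ has a solution with multipliers, and $\|\bar p_h\|=\|\bar u_h\|\le C$. Testing the adjoint equation with $\bar y_h-R_hw$ gives
\[
c\|\bar\mu_h\|_{\mathcal M}\le(\bar p_h,\bar u_h+\Delta w)-(\bar y_h-y_0,\bar y_h-R_hw)\le C .
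\]
The argument used for \eqref{Lq} then bounds $\bar p_h$ in $L^4(\Omega)$. For $\phi=0$ we may take $r=2$ and $M$ arbitrarily small, so \eqref{H} holds once the coarsest meshes are discarded. In this example the control error therefore lies between $ch$ and $Ch$.

Finally, consider the test problem from \cite{NPR15} that is used in \cite[Section~4]{ADH18}. There $\Omega=(0,1)^2$, $\phi(s)=s^3$, $\alpha=10^{-2}$, $y_0=-1$, $U_{ad}=L^2(\Omega)$, and the only state bound is
\[
y_a(x)=-\tfrac12|x_1-\tfrac12|-\tfrac12|x_2-\tfrac12| .
\]
This function is not in $W^{2,\infty}$ near the computed contact point $(\frac12,\frac12)$. Our assumptions cover it if $K=[\frac14,\frac34]^2$ is split into four squares and $y_b$ is a large constant on $K$; the values of the bounds outside $K$ play no role. Condition \eqref{H} is supported by the computations in \cite{ADH18}. Granting it, Theorem~\ref{thm:2} gives the order $h$ on uniform dyadic meshes. This agrees with the experimental orders reported there, which between levels 5 and 6 are $1.017$ for the control and $0.998$ for the state in $H^1$.

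\end{document}
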